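\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Det}{\operatorname{det}_2}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{lemmaA}{Lemma A}
\newtheorem*{lemmaB}{Lemma B}

\begin{document}

\begin{center}
{\Large A sharp growth condition for drift estimation in\\
Ornstein-Uhlenbeck processes driven by Gaussian processes\\[3pt]
with known covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\small\noindent{\bf Abstract}: Let $dX_t=\theta X_tdt+dG_t$, $X_0=0$, where $G$ is a nonzero continuous centered Gaussian process with known covariance. El Machkouri, Es-Sebaiy and Ouknine estimated $\theta>0$ under a polynomial bound on the variance of $G$. We determine how far such a bound can be weakened when all estimators are allowed. Let $\psi$ be convex and superlinear, and let $J_t=\int_0^t ds/(2\psi'(s))$. A strongly consistent estimator exists for every $G$ with $E(G_t^2)\leq ce^{2\psi(t)}$ if and only if $J_\infty=\infty$. Thus a variance of order $\exp(t^2\log t)$ is always admissible, whereas growth of order $\exp(t^2(\log t)^{1+\varepsilon})$ can make the laws of the infinite trajectory mutually equivalent. When $J_\infty=\infty$, the best rate that can be guaranteed over this class of noises is $J_t^{-1/2}$. We obtain the exact asymptotic error probability, averaged over an interval of drifts, and show that a Gaussian martingale is least favorable. The main tool is a lower bound for the Fisher information that uses only the variance of the noise.}

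\section{Introduction}

Inference on the drift of a Gaussian Ornstein-Uhlenbeck process has mostly been studied for noises that grow slowly. Three lines of work bear on the present paper.
\begin{description}
\item{- } Likelihood methods: For martingale noise, Girsanov's theorem reduces consistency to the divergence of the observed information \cite{LS}. Fractional Brownian motion is treated in \cite{KL} and, in the non-ergodic case, in \cite{Tanaka}. These works rely on an explicit martingale associated with the noise.
\item{- } Least squares and moments in the ergodic case: In \cite{HN}, \cite{SV} and \cite{CZ}, the noise has stationary increments or a covariance close to that of fractional Brownian motion.
\item{- } Least squares in the non-ergodic case: Extending \cite{BEO}, El Machkouri, Es-Sebaiy and Ouknine \cite{EEO} formulated a consistency theorem with no structural assumption. Its hypotheses are H\"older continuity, called $(\mathcal H1)$, and a bound $E(G_t^2)\leq ct^{2\gamma}$, called $(\mathcal H2)$. This framework is used in \cite{EAA}, \cite{Lu} and \cite{MRS}.
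\end{description}
We work with the model of \cite{EEO},
\begin{equation}\label{OU}
X_t=\theta\int_0^tX_sds+G_t,\qquad t\geq0,
\end{equation}
and allow every real $\theta$. Hypothesis $(\mathcal H2)$ restricts only the size of the noise, so it is natural to ask how large the noise may be. The estimator of \cite{EEO},
\begin{equation}\label{LSE}
\widetilde\theta_t=\frac{X_t^2}{2\int_0^tX_s^2ds},
\end{equation}
needs the explosion at rate $e^{\theta t}$ to stand out from the noise (see Section 3.3). One might therefore expect exponential growth to be the limit.

When the covariance of $G$ is known, the limit lies much further out. For a convex superlinear function $\psi$, the bound $E(G_t^2)\leq ce^{2\psi(t)}$ guarantees the existence of a strongly consistent estimator exactly when
\begin{equation}\label{test}
\int^\infty\frac{dt}{\psi'(t)}=\infty,\qquad\mbox{or equivalently}\qquad\int^\infty\frac{t\,dt}{\psi(t)}=\infty
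\end{equation}
(see Theorem \ref{consistency}). The two forms agree because $\frac t2\psi'(\frac t2)\leq\psi(t)\leq t\psi'(t)$ for large $t$. The same test describes T\"acklind's uniqueness classes for the heat equation \cite{Tacklind}. Under (\ref{test}), the best rate that can be guaranteed is $J_t^{-1/2}$, where $J_t=\int_0^tds/(2\psi'(s))$, and this normalization is sharp including its constant (see Theorem \ref{rate}). For instance:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Bound on $E(G_t^2)$ for large $t$ & Worst-case asymptotic variance $1/J_t$\\ \hline
$\exp(t^\alpha)$, $1<\alpha<2$ & $\alpha(2-\alpha)\,t^{\alpha-2}$\\
$\exp(t^2)$ & $2/\log t$\\
$\exp(t^2\log t)$ & $2/\log\log t$\\
$\exp(t^2(\log t)^{1+\varepsilon})$, $\varepsilon>0$ & no consistent estimator
\end{tabular}
\end{center}
These are worst-case statements. A particular noise may allow much faster rates, such as the rate $e^{-\theta t}$ of \cite{EEO}.

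The lower bounds come from Gaussian martingales and use classical tools. The main work is to show that no other Gaussian noise does worse, whatever its correlations. For this we perturb the integration operator on the Cameron-Martin space by a random operator of rank one, and count the resulting eigenvalues with Jensen's formula (Lemma \ref{information}). We know of no earlier growth threshold or information bound of this generality.

\bigskip
\noindent{\bf Examples of the Gaussian process $G$.}

\emph{\underline{Fractional, sub-fractional and bifractional Brownian motions}}:\\
The drift remains estimable when these three processes from \cite{EEO} are run on a superexponential clock, provided that the variance is $O(\exp(t^2))$ (see Section 3.1).

\emph{\underline{Riemann-Liouville noises}}:\\
The lower bounds are also attained by fractional noises of any index $H\in(0,1)$. Hence the H\"older exponent in $(\mathcal H1)$ has no effect on the threshold (see Section 3.2).

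\emph{\underline{Noises that defeat least squares}}:\\
The estimator (\ref{LSE}) can fail even under $(\mathcal H1)$ and $(\mathcal H2)$. The same example shows that our results need both Gaussianity and knowledge of the covariance (see Section 3.3).

\section{Asymptotic behavior of optimal estimators}

Throughout, $\psi$ is a convex $C^1$ function on $[0,\infty)$ with $\psi(0)=0$, $\psi'\geq1$ and $\psi'(t)\to\infty$. Any convex superlinear $C^1$ function takes this form after a bounded modification. We set
\[
J_t=\int_0^t\frac{ds}{2\psi'(s)},\qquad 0\leq t\leq\infty,
\]
and make two assumptions.
\begin{itemize}
\item[$(\mathcal A1)$] $G$ is a continuous centered Gaussian process with $G_0=0$, and it is not identically zero.
\item[$(\mathcal A2)$] There is a constant $c$ such that $E(G_t^2)\leq ce^{2\psi(t)}$ for all $t\geq0$.
\end{itemize}
Let $P_\theta$ and $P_\theta^t$ be the laws of the solution of (\ref{OU}) on $C([0,\infty))$ and $C([0,t])$. An \emph{estimator} is a family $(\tau_t)$ in which $\tau_t$ is a Borel function of $\{X_s,\ s\leq t\}$. It may depend on the covariance of $G$.

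\subsection{Strong consistency}

For $z\in\C$, define operators on $C([0,t])$ by
\[
V_zf(s)=\int_0^se^{z(s-r)}f(r)dr,\qquad V=V_0 .
\]
Spaces are complexified whenever complex parameters occur. These operators commute, and for all $z,\lambda\in\C$,
\begin{equation}\label{resolvent}
(I-\lambda V_z)^{-1}=I+\lambda V_{z+\lambda},\qquad V_{z+\lambda}=V_z(I-\lambda V_z)^{-1}.
\end{equation}
Equation (\ref{OU}) reads $X=(I-\theta V)^{-1}G$, so that $VX=V_\theta G$.

Let $\HH_t$ be the Cameron-Martin space of $G$ on $[0,t]$, with norm $\|\cdot\|_t$ (see Appendix). We call $t$ \emph{regular} if $V$ maps $\HH_t$ into itself and is a Hilbert-Schmidt operator on it. Adjoints, determinants and Hilbert-Schmidt norms refer to $\HH_t$.

\begin{theorem}\label{consistency}
\begin{itemize}
\item[(i)] Suppose that $J_\infty=\infty$. For every $G$ satisfying $(\mathcal A1)$ and $(\mathcal A2)$ there is an estimator $\theta^*_t$ such that, for every $\theta\in\R$,
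\[
\theta^*_t\longrightarrow\theta\quad P_\theta\mbox{-almost surely as }t\to\infty .
\]
\item[(ii)] Suppose that $J_\infty<\infty$, and let $R,\varepsilon>0$. There is a Gaussian martingale $G$ satisfying $(\mathcal A1)$ and $(\mathcal A2)$ for which all the laws $P_\theta$, $\theta\in\R$, are equivalent, and
\[
d_{TV}(P_\theta,P_\vartheta)\leq\varepsilon\qquad\mbox{for all }\theta,\vartheta\in[-R,R].
\]
For this noise, no estimator is consistent in probability at two distinct values of $\theta$.
\end{itemize}
\end{theorem}

The proof rests on four lemmas, which are proved in the Appendix. The first two show that on a finite interval either the log-likelihood is quadratic or the drift can be recovered without error.

\begin{lemma}\label{likelihood}
Assume $(\mathcal A1)$ and let $t$ be regular. Then every $V_z$ is Hilbert-Schmidt on $\HH_t$ with spectrum $\{0\}$. Put $Q_t=\|VX\|_t^2$. There is a Borel function $S_t$ of $\{X_s,\ s\leq t\}$ such that, for all $\theta,u\in\R$,
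\begin{equation}\label{LR}
\frac{dP^t_{\theta+u}}{dP^t_\theta}=\exp\Big(uM_t-\frac{u^2}2Q_t\Big),\qquad M_t:=S_t-\theta Q_t .
\end{equation}
Moreover $E_\theta M_t=0$, $E_\theta Q_t=\|V_\theta\|_{\HS}^2$ and $E_\theta e^{-Q_t/2}=\det(I+V_\theta^*V_\theta)^{-1/2}$.
\end{lemma}

\begin{lemma}\label{recovery}
Assume $(\mathcal A1)$ and suppose that $t$ is not regular. Then there is a Borel function $\Xi$ on $C([0,t])$ such that $P^t_\theta(\Xi=\theta)=1$ for every $\theta\in\R$.
\end{lemma}

The next lemma is the key estimate. Since $\log\det(I+V_\theta^*V_\theta)\leq\|V_\theta\|_{\HS}^2$, it gives in particular a lower bound for the Fisher information $E_\theta Q_n$.

\begin{lemma}\label{information}
Assume $(\mathcal A1)$ and $(\mathcal A2)$, and let $\theta\in\R$. There is a constant $C$ such that, for every regular integer $n$, we have on $\HH_n$
\[
\log\det(I+V_\theta^*V_\theta)\geq\int_0^n\frac{ds}{2\psi'(s)+3+2|\theta|}-C .
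\]
\end{lemma}

\begin{lemma}\label{martingale}
Let $W$ be a Brownian motion and $G_t=\int_0^te^{\psi(s)}dW_s$. Then $(\mathcal A1)$ and $(\mathcal A2)$ hold, every $t$ is regular, and $E_\theta Q_t\leq\int_0^tq_\theta(r)dr$. Here $q_\theta$ is a bounded function such that
\[
q_\theta(r)\leq\frac1{2(\psi'(r)-\theta)}\qquad\mbox{whenever }\psi'(r)>\theta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{consistency}]
(i) If some integer $n_0$ is not regular, take $\theta_t^*=\Xi$ for $t\geq n_0$, with $\Xi$ given by Lemma \ref{recovery} on $[0,n_0]$. Otherwise take the maximum likelihood estimator
\begin{equation}\label{MLE}
\theta^*_t=\widehat\theta_{\lfloor t\rfloor},\qquad\widehat\theta_n:=S_n/Q_n,
\end{equation}
with the value $0$ where the ratio is undefined. Only this second case needs an argument.

Since $\psi'\to\infty$ and $J_\infty=\infty$, Lemmas \ref{likelihood} and \ref{information} give $E_\theta e^{-Q_n/2}\leq e^{-(1-o(1))J_n/2}$. By Markov's inequality,
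\begin{equation}\label{Qlower}
P_\theta\big(Q_n\leq(1-\eta)J_n\big)\longrightarrow0\qquad\mbox{for every }\eta>0 .
\end{equation}
The sequence $Q_n$ is nondecreasing, so $Q_n\to\infty$ almost surely.

We now use the method of mixtures \cite{Robbins}. For each $u$, the likelihood ratios (\ref{LR}) at integer times form a $P_\theta$-martingale. Integrating over $u$ with respect to the standard normal law shows that
\[
(1+Q_n)^{-1/2}\exp\Big(\frac{M_n^2}{2(1+Q_n)}\Big)
\]
is a nonnegative martingale. It is therefore almost surely bounded, and $M_n^2=O(Q_n\log Q_n)$. Hence $\widehat\theta_n-\theta=M_n/Q_n\to0$ almost surely.

(ii) Let $L\geq 2R$, and define $\varphi$ by $\varphi(0)=0$ and $\varphi'=\max(\psi',L)$. Then $\varphi-\psi$ is bounded, so $G_t=\int_0^te^{\varphi(s)}dW_s$ satisfies $(\mathcal A2)$. Lemma \ref{martingale}, applied to $\varphi$, shows that $\iota(\theta):=\sup_nE_\theta Q_n$ is finite for all $\theta$. It also gives
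\[
\sup_{|\theta|\leq R}\iota(\theta)\leq\int_0^\infty\frac{ds}{\max(\psi'(s),L)},
\]
which tends to $0$ as $L\to\infty$. By Lemma \ref{likelihood},
\[
E_\theta\log\frac{dP^n_\theta}{dP^n_\vartheta}=\frac{(\theta-\vartheta)^2}2E_\theta Q_n\leq\frac{(\theta-\vartheta)^2}2\iota(\theta).
\]
So the $P_\vartheta$-martingale $dP^n_\theta/dP^n_\vartheta$ is uniformly integrable, and $P_\theta\ll P_\vartheta$ for all $\theta,\vartheta$. Pinsker's inequality gives $d_{TV}(P_\theta,P_\vartheta)^2\leq R^2\iota(\theta)$ on $[-R,R]$, and it suffices to take $L$ large. Finally, equivalent laws have the same limits in probability, which proves the last assertion.
\end{proof}

\subsection{Optimal rate}

Let $N$ be a standard normal variable and put $\rho(x)=P(|N|\geq x)$. For a bounded interval $\mathcal I$ of positive length, the averaged error probability of an estimator $\tau$ is
\[
\mathcal R_t(\tau,x)=\frac1{|\mathcal I|}\int_{\mathcal I}P_\theta\big(\sqrt{J_t}\,|\tau_t-\theta|\geq x\big)d\theta .
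\]
Averaging removes superefficiency at individual points. The next theorem identifies the best limit of $\mathcal R_t$ that can be guaranteed.

\begin{theorem}\label{rate}
Suppose that $J_\infty=\infty$. Let $x>0$ and let $\mathcal I$ be as above.
\begin{itemize}
\item[(i)] For every $G$ satisfying $(\mathcal A1)$ and $(\mathcal A2)$, the estimator $\theta^*_t$ constructed above satisfies
\[
\limsup_{t\to\infty}\mathcal R_t(\theta^*,x)\leq\rho(x).
\]
Moreover, for every $\theta\in\R$,
\[
\limsup_{t\to\infty}P_\theta\big(\sqrt{J_t}\,|\theta^*_t-\theta|\geq x\big)\leq2e^{-x^2/2}.
\]
\item[(ii)] For $G_t=\int_0^te^{\psi(s)}dW_s$, every estimator $\tau$ satisfies
\[
\liminf_{t\to\infty}\mathcal R_t(\tau,x)\geq\rho(x).
\]
\end{itemize}
\end{theorem}

We need one more lemma, whose proof is also in the Appendix. Let $\overline P$ be the joint law of $(\theta,X)$ when $\theta$ is uniform on $\mathcal I$.

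\begin{lemma}\label{posterior}
Assume $(\mathcal A1)$, $(\mathcal A2)$ and $J_\infty=\infty$, and suppose that every integer is regular. There is a sequence $\varepsilon_n\to0$ such that, for all $r>0$ and all Borel functions $\tau$ of $\{X_s,\ s\leq n\}$,
\[
\overline P\big(|\widehat\theta_n-\theta|\geq r\big)-\varepsilon_n\ \leq\ \overline E\rho\big(r\sqrt{Q_n}\big)\ \leq\ \overline P\big(|\tau-\theta|\geq r\big)+\varepsilon_n .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{rate}]
Put $r=x/\sqrt{J_t}$, and note that $|J_t-J_n|\leq\frac12$ when $|t-n|\leq1$.

(i) If some integer is not regular, then $\theta^*_t=\theta$ for large $t$ and there is nothing to prove. Otherwise let $n=\lfloor t\rfloor$. The first claim follows from Lemma \ref{posterior}, (\ref{Qlower}) and dominated convergence.

For the second claim, let $q>0$. On the event $\{\pm M_n\geq rQ_n,\ Q_n\geq q\}$, the likelihood ratio (\ref{LR}) with $u=\pm r$ is at least $e^{r^2q/2}$. This ratio has mean one, so
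\[
P_\theta\big(|\widehat\theta_n-\theta|\geq r\big)\leq P_\theta(Q_n<q)+2e^{-r^2q/2}.
\]
Take $q=(1-\eta)J_n$, apply (\ref{Qlower}), and let $\eta\downarrow0$.

(ii) Lemma \ref{martingale} gives $E_\theta Q_n\leq(1+o(1))J_n$, while (\ref{Qlower}) gives $E_\theta(1-Q_n/J_n)_+\to0$. Hence $Q_n/J_n\to1$ in $L^1(P_\theta)$ for every $\theta$. It follows that $Q_n/J_n\to1$ in $\overline P$-probability. Lemma \ref{posterior} with $n=\lceil t\rceil$ completes the proof.
\end{proof}

\section{Applications to fractional Gaussian processes}

\subsection{Fractional, sub-fractional and bifractional Brownian motions}

Let $Y$ be a fractional or sub-fractional Brownian motion with parameter $H$, or a bifractional Brownian motion with parameters $(H,K)$. Its variance at time $u$ is a constant multiple of $u^{2\beta}$, where $\beta=H$ in the first two cases and $\beta=HK$ in the third.

\begin{proposition}
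Let $G_t=Y_{a(t)}$, where $a\geq0$ is a known continuous function with $a(0)=0$, not identically zero. Suppose that $a(t)^{2\beta}\leq c\exp(t^\alpha)$ for some $\alpha\in(1,2]$. Then $\theta^*_t$ is strongly consistent for every $\theta\in\R$. Its error is $O_P(t^{\alpha/2-1})$ if $\alpha<2$, and $O_P((\log t)^{-1/2})$ if $\alpha=2$.
\end{proposition}

\begin{proof}
Take $\psi'(t)=\max(1,\alpha t^{\alpha-1}/2)$. Then $2\psi(t)=t^\alpha+O(1)$, so $(\mathcal A2)$ holds. We have $J_t\sim t^{2-\alpha}/(\alpha(2-\alpha))$ if $\alpha<2$, and $J_t\sim\frac12\log t$ if $\alpha=2$. Now apply Theorems \ref{consistency} and \ref{rate}.
\end{proof}

\subsection{Riemann-Liouville noises}

\begin{proposition}
Let $H\in(0,1)$. Theorems \ref{consistency}(ii) and \ref{rate}(ii) remain true when the martingale $G_t=\int_0^te^{\varphi(s)}dW_s$ used there (with $\varphi=\psi$ in the second theorem) is replaced by
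\[
G^H_t=\int_0^t(t-s)^{H-\frac12}e^{\varphi(s)}dW_s .
\]
This process satisfies $(\mathcal A1)$ and $(\mathcal A2)$, and it is locally H\"older continuous of every order less than $H$.
\end{proposition}

\begin{proof}
Since $\varphi'\geq1$, we have $E(G^H_t)^2\leq e^{2\varphi(t)}\int_0^\infty u^{2H-1}e^{-2u}du$. On bounded intervals $E(G^H_t-G^H_s)^2\leq C|t-s|^{2H}$, by comparison with the case $\varphi=0$. Kolmogorov's criterion gives the H\"older continuity.

Let $I^\alpha$ be the fractional integral of order $\alpha$. The stochastic Fubini theorem gives the standard identity $I^{3/2-H}G^H=\Gamma(H+\frac12)VG$ (compare \cite{MRY}). As $I^{3/2-H}$ commutes with $V$, the corresponding solutions of (\ref{OU}) satisfy
\[
I^{3/2-H}X^H=\Gamma(H+\tfrac12)VX .
\]
Both operators are injective and continuous on $C([0,t])$. So each of $X^H$ and $X$ on $[0,t]$ is a Borel function of the other, and these functions do not depend on $\theta$. The two statistical experiments are therefore the same.
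\end{proof}

\subsection{Noises that defeat least squares}

\begin{proposition}
\begin{itemize}
\item[(i)] For $G_t=\int_0^te^{\psi(s)}dW_s$, the estimator $\widetilde\theta_t$ is strongly consistent at no $\theta>0$.
\item[(ii)] Let $U_t=\int_0^te^{-(t-s)}dW_s$ and $G^{(\theta)}=U-\theta VU$, where $\theta>0$. This noise satisfies $(\mathcal H1)$ and $(\mathcal H2)$. With drift $\theta$, the solution of (\ref{OU}) is $X=U$, and $\widetilde\theta_t\to0$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The derivative of $\log\int_0^tX_s^2ds$ is $2\widetilde\theta_t$. Strong consistency would thus give $\int_0^tX_s^2ds=e^{(2\theta+o(1))t}$ almost surely. Then $\int_0^tG_sds=\int_0^t(1-\theta(t-s))X_sds$ would grow at most exponentially. This is impossible, because it is a Gaussian variable with variance at least $e^{2\psi(t-1)}/3$ for $t\geq1$.

(ii) Since $VU=W-U$, we have $G^{(\theta)}=(1+\theta)U-\theta W$. This process is locally H\"older continuous and has variance at most $ct$. The identity $X=U$ is immediate. Finally, $U_t^2$ is tight and $\int_0^tU_s^2ds\to\infty$.
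\end{proof}

In part (ii), $\int_0^\infty e^{-\theta s}G^{(\theta)}_sds=0$. So \cite[Theorem 2.1]{EEO} needs the additional assumption that this integral is not almost surely zero. Its proof also uses $e^{-\theta t}G_t\to0$ almost surely, as observed in \cite{MRS}. Theorem \ref{consistency} requires neither property.

The example also shows why our two standing assumptions are needed. All the pairs $(\theta,G^{(\theta)})$ give the same observation, so no estimator that ignores the covariance is consistent on the whole class. Next, let $G$ equal $G^{(\theta_1)}$ or $G^{(\theta_2)}$ according to an independent fair coin, where $\theta_1\neq\theta_2$. Then $P_{\theta_1}$ and $P_{\theta_2}$ both dominate one half of the law of $U$. Hence Theorem \ref{consistency}(i) fails for non-Gaussian noise of known law, even when its variance grows linearly.

\renewcommand{\theequation}{A-\arabic{equation}}
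\setcounter{equation}{0}
\section*{Appendix}

We first collect the classical results that are used, and then prove the lemmas.

For $f\in C([0,t])$, put
\[
\|f\|_t=\sup\{\ell(f):\ \ell\in C([0,t])^*,\ E\ell(G)^2\leq1\}.
\]
This quantity is nondecreasing in $t$. The Cameron-Martin space $\HH_t=\{f:\|f\|_t<\infty\}$ is a separable Hilbert space, continuously embedded in $C([0,t])$. The restriction of $\ell\in C([0,t])^*$ to $\HH_t$ has norm $(E\ell(G)^2)^{1/2}$, and these restrictions are dense in the dual of $\HH_t$ \cite[Chapters 2 and 3]{Bogachev}.

For a compact operator $K$, we write $s_j(K)$ for its singular values and $\nu_j(K)$ for its nonzero eigenvalues. Both are listed by decreasing modulus, with multiplicity.

\begin{itemize}
\item[(F1)] (\cite[Chapter IV]{GK1}, \cite[Section XI.6]{DS}.) For Hilbert-Schmidt $K$, the regularized determinant $\Det(I-K)=\prod_j(1-\nu_j)e^{\nu_j}$ depends analytically on $K$, and $|\Det(I-K)|\leq e^{\|K\|_{\HS}^2/2}$. If $I-K$ is invertible, Carleman's inequality states that
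\[
|\Det(I-K)|\,\|(I-K)^{-1}\|\leq e^{(1+\|K\|_{\HS}^2)/2}.
\]
In that case, for $R$ of finite rank,
\[
\Det(I-K-R)=\Det(I-K)\det\big(I-(I-K)^{-1}R\big)e^{\operatorname{tr}R}.
\]
\item[(F2)] (Ramer's formula; \cite{Ramer}, \cite[Section 6.4]{Bogachev}.) Let $K$ be a bounded operator on $C([0,t])$ that restricts to a Hilbert-Schmidt operator on $\HH_t$. Then $\|KG\|_t^2$ has the law of $\sum_js_j(K)^2N_j^2$, with $N_j$ independent standard normal variables. If $I-K$ is invertible, then the law of $(I-K)^{-1}G$ has the density
\[
f\longmapsto|\Det(I-K)|\exp\big(\delta_K(f)-\tfrac12\|Kf\|_t^2\big)
\]
with respect to the law of $G$. Here $\delta_K$ is the centered quadratic form associated with $K$, and it is linear in $K$.
\item[(F3)] (Weyl and Horn; \cite[Chapter II]{GK1}.) For compact $K$ and bounded $K'$,
\[
\prod_{j\leq m}|\nu_j(KK')|\leq\prod_{j\leq m}s_j(K)s_j(K').
\]
If two nonincreasing nonnegative sequences satisfy $\prod_{j\leq m}a_j\leq\prod_{j\leq m}b_j$ for all $m$, then $\sum_j\log(1+a_j^2)\leq\sum_j\log(1+b_j^2)$.
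\item[(F4)] (A case of Levinson's log-log theorem; \cite[Chapter VII]{Koosis}.) Fix $C$ and a disc centered on the real axis. The analytic functions on that disc satisfying $|f(x+iy)|\leq\exp(C|y|^{-3})$ are uniformly bounded on its compact subsets.
\item[(F5)] (Sakhnovich and Matsaev; \cite[Chapter III]{GK2}.) If $K$ is compact with spectrum $\{0\}$ and $K+K^*$ is Hilbert-Schmidt, then $K$ is Hilbert-Schmidt.
\end{itemize}

We also use the following observation. Suppose that one $V_z$ is a compact operator on $\HH_t$. By (\ref{resolvent}), $I-\lambda V_z$ is injective, so it is invertible on $\HH_t$ by the Fredholm alternative. The second identity in (\ref{resolvent}) then gives:
\begin{equation}\label{all}
\begin{array}{c}
\mbox{if one $V_z$ is compact (resp.\ Hilbert-Schmidt) on $\HH_t$,}\\
\mbox{then all of them are, and they have spectrum $\{0\}$.}
\end{array}
\end{equation}

\begin{proof}[Proof of Lemma \ref{likelihood}]
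The first assertion is (\ref{all}). It implies that $\Det(I-\theta V)=1$. By (F2) with $K=\theta V$,
\[
dP^t_\theta/dP^t_0=\exp(\theta S_t-\theta^2Q_t/2),\qquad S_t:=\delta_V(X),
\]
which yields (\ref{LR}). Since $VX=V_\theta G$, the two formulas involving $Q_t$ follow from (F2).

The inequalities $\pm M_t\leq Q_t/2+e^{\pm M_t-Q_t/2}$ show that $M_t$ is integrable. Jensen's inequality applied to (\ref{LR}) gives $uE_\theta M_t\leq u^2E_\theta Q_t/2$ for all real $u$. Hence $E_\theta M_t=0$.
\end{proof}

Lemma \ref{recovery} requires an operator-theoretic fact. The use of Levinson's theorem in its proof goes back to Lyubich and Matsaev \cite{LM}. Fix $t$, write $\HH=\HH_t$, and let
\[
\Theta=\{\theta\in\R:\ V_\theta\HH\subset\HH\}.
\]
For $\theta\in\Theta$, the operator $V_\theta$ is bounded on $\HH$ by the closed graph theorem. The Neumann series in (\ref{resolvent}) shows that $\Theta$ is open.

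\begin{lemmaA}
Let $\theta\neq\vartheta$ belong to $\Theta$, and let $A=I-(\vartheta-\theta)V_\theta=(I-\vartheta V)(I-\theta V)^{-1}$. If $A^*A-I$ is Hilbert-Schmidt, then $t$ is regular.
\end{lemmaA}

\begin{proof}
The operator $A$ is invertible on $\HH$, with inverse $I+(\vartheta-\theta)V_\vartheta$. Its polar decomposition gives $A=O+K$, with $O$ unitary and $K$ Hilbert-Schmidt. On $C([0,t])$, by (\ref{resolvent}), $A-w$ is invertible for all $w\neq1$, and the inverse is analytic in $w$.

For $|w|\neq1$, put $d(w)=\big||w|-1\big|$ and $K_w=K(O-w)^{-1}$. On $\HH$ we have
\[
A-w=(I+K_w)(O-w),\qquad\|K_w\|_{\HS}\leq\|K\|_{\HS}/d(w).
\]
Since $A-w$ is injective, $I+K_w$ is invertible. Thus $D(w)=\Det(I+K_w)$ is analytic and has no zeros off the unit circle. It satisfies $D(\infty)=1$ and $\log|D(w)|\leq Cd(w)^{-2}$.

For $|w|=1-d$, apply Harnack's inequality to the nonnegative harmonic function $4Cd^{-2}-\log|D|$ on the disc of radius $1-d/2$. This gives $\log|D(w)|\geq-C'd^{-3}$. The same argument in the variable $1/w$ applies outside the circle. Carleman's inequality now yields
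\begin{equation}\label{growth}
\|(A-w)^{-1}\|\leq\exp\big(C''d(w)^{-3}\big),\qquad|w|\leq2,\ |w|\neq1 .
\end{equation}

Consider the functions $w\mapsto\ell((A-w)^{-1}f)$, where $\|f\|_t\leq1$ and $\ell\in C([0,t])^*$ has norm at most $1$ on $\HH$. They are analytic on $\C\setminus\{1\}$ and obey the bound (\ref{growth}). Let $|w_0|=1$ and $w_0\neq1$. By (F4), in the coordinate $w=w_0e^{i\zeta}$, they are uniformly bounded near $w_0$. So $\|(A-w)^{-1}\|$ remains bounded as $w\to w_0$ off the circle, and $w_0$ is not in the spectrum of $A$.

The spectrum of $A$, and therefore the essential spectrum of $O$, is thus contained in $\{1\}$. It follows that $O-I$ is compact, and so is $V_\theta$. By (\ref{all}), $V_m$ is compact with spectrum $\{0\}$, where $m=(\theta+\vartheta)/2$. With $a=(\vartheta-\theta)/2$ we have $A=(I-aV_m)(I+aV_m)^{-1}$, whence
\[
(I+aV_m)^*(A^*A-I)(I+aV_m)=-2a(V_m+V_m^*).
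\]
By (F5), $V_m$ is Hilbert-Schmidt, and (\ref{all}) finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{recovery}]
We use linear statistics to recover $\theta\notin\Theta$ and quadratic statistics to recover $\theta\in\Theta$.

\emph{Step 1: linear statistics.} If $\vartheta\notin\Theta$, there is no constant $C$ with $E\ell(V_\vartheta G)^2\leq C^2E\ell(G)^2$ for all $\ell$. Indeed, such a bound would give $\|V_\vartheta f\|_t\leq C\|f\|_t$ on $\HH$.

Fix an integer $k\geq1$. Choose at most $2k^5$ points $\vartheta_j\notin\Theta$ such that each point of $[-k,k]\setminus\Theta$ is within $k^{-4}$ of one of them. For each $j$, choose $\ell_j$ with
\[
E\ell_j(G)^2\leq k^{-8},\qquad E\ell_j(V_{\vartheta_j}G)^2=1 .
\]
Let $\mathcal L_k$ consist of the functionals $\ell_j$ and $k^{-4}\ell_j\circ V_{\vartheta_j}$. Each of them has variance at most $k^{-8}$ on $G$. By the Gaussian tail bound and the Borel-Cantelli lemma, almost surely $\max_{\ell\in\mathcal L_k}|\ell(G)|\leq k^{-3}$ for large $k$.

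Let $\Omega_k$ be the event $\{\max_{\ell\in\mathcal L_k}|\ell(VX)|\geq k^{-2}\}$. On $\Omega_k$, put $\theta_k'=\ell(X)/\ell(VX)$, where $\ell$ is the first maximizer. Then $\theta'_k-\theta=\ell(G)/\ell(VX)$. So for every $\theta$, almost surely, $|\theta_k'-\theta|\leq1/k$ for all large $k$ such that $\Omega_k$ occurs.

Now let $\theta\in[-k,k]\setminus\Theta$, and pick $j$ with $|\vartheta_j-\theta|\leq k^{-4}$. By (\ref{resolvent}),
\[
V_{\vartheta_j}G=VX+(\vartheta_j-\theta)V_{\vartheta_j}VX .
\]
Hence $|\ell_j(V_{\vartheta_j}G)|\leq2\max_{\ell\in\mathcal L_k}|\ell(VX)|$. The left side is distributed as $|N|$, so $P_\theta(\Omega_k^c)\leq2k^{-2}$. Therefore, when $\theta\notin\Theta$, the event $\Omega_k$ almost surely occurs for all large $k$.

\emph{Step 2: quadratic statistics.} Suppose that $\Theta$ is not empty. Then $\HH$ is infinite dimensional, because $t$ is not regular. We use a version of score matching \cite{Hyvarinen}. Fix $\theta_0\in\Theta$ and an orthonormal basis $(e_i)$ of $\HH$, and put
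\[
C_\vartheta=I-(\vartheta-\theta_0)V_{\theta_0},\qquad\Lambda_\vartheta=C_\vartheta^*C_\vartheta=L_0+\vartheta L_1+\vartheta^2L_2 .
\]
The $L_j$ are bounded and self-adjoint, and $C_\theta$ is invertible on $\HH$ for $\theta\in\Theta$. With $A$ as in Lemma A, we have $\Lambda_\vartheta-\Lambda_\theta=C_\theta^*(A^*A-I)C_\theta$. So $\Lambda_\vartheta-\Lambda_\theta$ is not Hilbert-Schmidt when $\theta\neq\vartheta$ lie in $\Theta$.

The process $Y=X-\theta_0VX$ is observable, and $Y=C_\theta^{-1}G$ under $P_\theta$. For $v\in\HH$, choose functionals $\ell_j\in C([0,t])^*$ whose restrictions to $\HH$ are within $2^{-j}$ of $\langle v,\cdot\rangle$. Set $y(v)=\lim_j\ell_j(Y)$, or $0$ if there is no limit. For each $\theta\in\Theta$ the limit exists almost surely, and $y$ is a centered Gaussian family with
\[
E_\theta\,y(v)y(v')=\langle\Lambda_\theta^{-1}v,v'\rangle .
\]

For $F$ in the span of $L_1$ and $L_2$, put $|F|_n^2=\sum_{i\leq n}\|Fe_i\|_t^2$. For large $n$ this is a Euclidean norm on the span. Let $(F_p)$ be an orthonormal basis for it, which has at most two elements. Let $\sigma_n(\vartheta)$ be the vector with components
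\[
\sum_{i\leq n}\Big[\sum_{j=0}^2\vartheta^j\,y(L_je_i)\,y(F_pe_i)-\langle e_i,F_pe_i\rangle\Big].
\]
Fix $\theta\in\Theta$. The mean of this component is $\sum_{i\leq n}\langle\Lambda_\theta^{-1}(\Lambda_\vartheta-\Lambda_\theta)e_i,F_pe_i\rangle$. Pairing with the coordinates of $\Lambda_\vartheta-\Lambda_\theta$ in the basis $(F_p)$, we get
\begin{equation}\label{mean}
E_\theta\sigma_n(\theta)=0,\qquad|E_\theta\sigma_n(\vartheta)|\geq\|\Lambda_\theta\|^{-1}|\Lambda_\vartheta-\Lambda_\theta|_n .
\end{equation}
Let $\Pi_n$ be the projection on the span of $e_1,\dots,e_n$. The variance formula for Gaussian quadratic forms gives
\[
\operatorname{Var}_\theta\sum_{i\leq n}y(L_je_i)y(F_pe_i)\leq2\|\Lambda_\theta^{-1}\|^2\|L_j\Pi_nF_p\|_{\HS}^2\leq2\|\Lambda_\theta^{-1}\|^2\|L_j\|^2 .
\]
Consequently there are random variables $\zeta_n$ with $\sup_nE_\theta\zeta_n^2<\infty$ such that
\begin{equation}\label{fluct}
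|\sigma_n(\vartheta)-E_\theta\sigma_n(\vartheta)|\leq(1+\vartheta^2)\zeta_n\qquad\mbox{for all }\vartheta\in\R .
\end{equation}

Choose compact sets $\Theta_k\subset[-k,k]$ increasing to $\Theta$. For distinct $\vartheta,\vartheta'\in\Theta$, the quantity $|\Lambda_\vartheta-\Lambda_{\vartheta'}|_n$ increases to infinity with $n$, and it is continuous in $(\vartheta,\vartheta')$. By compactness there is $n_k$, not depending on $\theta$, such that
\[
|\Lambda_\vartheta-\Lambda_{\vartheta'}|_{n_k}\geq k^4\qquad\mbox{whenever }\vartheta,\vartheta'\in\Theta_k\mbox{ and }|\vartheta-\vartheta'|\geq1/k .
\]
Let $\theta_k''$ be the smallest minimizer of $|\sigma_{n_k}|$ on $\Theta_k$.

Almost surely, for large $k$, we have $\zeta_{n_k}\leq k$ and $\theta\in\Theta_k$. Then (\ref{mean}) and (\ref{fluct}) give $|\sigma_{n_k}(\theta)|\leq2k^3$. They also give $|\sigma_{n_k}(\vartheta)|\geq k^4/\|\Lambda_\theta\|-2k^3$ for all $\vartheta\in\Theta_k$ with $|\vartheta-\theta|\geq1/k$. Thus $\theta_k''\to\theta$ almost surely.

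\emph{Step 3: conclusion.} Consider the sequence equal to $\theta_k'$ on $\Omega_k$ and to $\theta_k''$ otherwise, with $\theta_k''=0$ if $\Theta_k$ is empty. By Steps 1 and 2, it converges to $\theta$ almost surely under every $P_\theta$. Let $\Xi$ be its limit, and $0$ where there is no finite limit.
\end{proof}

Lemma \ref{information} requires a lower bound for truncated Laplace transforms that is uniform in the truncation.

\begin{lemmaB}
Let $h$ be continuous on $[0,\infty)$ and not identically zero, and put $h_k(z)=\int_0^ke^{-zs}h(s)ds$. There are an integer $b\geq1$ and a number $x_0\geq1$ with the following property. If $x\geq x_0$, $k\geq b$ and $|h(s)|\leq e^{(x-1)s}$ on $[0,k]$, then $|h_k|\leq1$ on $\{\re z\geq x\}$ and
\[
\int_\R\log\frac1{|h_k(x+iy)|}\,\frac{dy}{x^2+y^2}\leq3\pi b .
\]
\end{lemmaB}

\begin{proof}
The bound $|h_k|\leq1$ is immediate. Choose $b$ such that $h$ is not identically zero on $[0,b/8]$. We claim that for large $x$, and all $k$ as in the statement, the segment $\Gamma_x=\{2x+iy:|y|\leq x\}$ contains a point where $|h_k|\geq e^{-bx}$.

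Suppose that this fails along a sequence $x\to\infty$. On $\Gamma_x$ we have $|h_k-h_b|\leq e^{-bx}$, so $|h_b|\leq2e^{-bx}$ there. Let $M=\max(2,\int_0^b|h|)$, so that $|h_b|\leq M$ on the right half-plane. The harmonic function
\[
v_x(\xi+iy)=\frac1{\sinh\pi}\sinh\frac{\pi\xi}{2x}\cos\frac{\pi y}{2x}
\]
is at most $1$ on $\Gamma_x$ and vanishes on the other three sides of the rectangle $[0,2x]\times[-x,x]$. The maximum principle gives $\log|h_b/M|\leq-bxv_x$ in this rectangle. Let $x\to\infty$. Since $\pi/(2\sinh\pi)>1/8$, we obtain
\[
|h_b(z)|\leq Me^{-a\re z}\qquad\mbox{for }\re z\geq0,\qquad a:=b/8 .
\]
The entire function
\[
\int_0^ae^{z(a-s)}h(s)ds=e^{az}h_b(z)-\int_a^be^{-z(s-a)}h(s)ds
\]
is then bounded on both half-planes, and it tends to $0$ as $z\to-\infty$. By Liouville's theorem it vanishes. So $h=0$ on $[0,a]$, a contradiction, and the claim is proved.

Let $2x+iy_0$ be the point given by the claim. Poisson's inequality for the bounded analytic function $h_k$ on $\{\re z\geq x\}$ gives
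\[
\frac1\pi\int_\R\log\frac1{|h_k(x+iy)|}\,\frac{x\,dy}{x^2+(y-y_0)^2}\leq\log\frac1{|h_k(2x+iy_0)|}\leq bx .
\]
It remains to note that $x^2+(y-y_0)^2\leq3(x^2+y^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{information}]
Multiplying $G$ by a constant does not change the singular values of $V_\theta$, so we may take $c=1$ in $(\mathcal A2)$. Then $|f(s)|\leq e^{\psi(s)}\|f\|_n$ for $s\leq n$. Choose $r_0$ with $E(G_{r_0}^2)>0$ and put
\[
h(s)=E(G_sG_{r_0})/\sqrt{E(G_{r_0}^2)} .
\]
This function is continuous and not identically zero. It satisfies $\|h\|_n\leq1$ for every $n$, and $|h|\leq e^\psi$. Let $b$ and $x_0$ be given by Lemma B. We may assume that $n\geq b$. Write $\Delta_n=\log\det(I+V_\theta^*V_\theta)$.

\emph{Step 1: a perturbation of rank one.} For complex numbers $\omega_1,\dots,\omega_n$ of modulus one, set
\[
\ell_\omega(f)=\sum_{k=1}^n\omega_ke^{-k-\psi(k)}f(k),\qquad R_\omega f=\ell_\omega(f)h .
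\]
Then $R_\omega$ has rank at most one and norm at most $1$ on $\HH_n$. Hence $s_1(I+R_\omega)\leq2$ and $s_j(I+R_\omega)\leq1$ for $j\geq2$.

Let $\nu_j$ be the nonzero eigenvalues of $T_\omega=V_\theta(I+R_\omega)$. By (F3), $\prod_{j\leq m}|\nu_j|\leq2\prod_{j\leq m}s_j(V_\theta)$ for all $m$. Comparing with the sequence $2s_1(V_\theta),s_2(V_\theta),\dots$, we get
\begin{equation}\label{weyl}
\sum_j\log(1+|\nu_j|^2)\leq\Delta_n+\log4 .
\end{equation}
Since $\Det(I-\lambda V_\theta)=1$, (F1) and (\ref{resolvent}) give $\Det(I-\lambda T_\omega)=\Phi_\omega(\lambda)e^{\lambda\ell_\omega(V_\theta h)}$, where
\[
\Phi_\omega(\lambda)=1-\lambda\ell_\omega(V_{\theta+\lambda}h)=1-\sum_{k=1}^n\omega_ka_k(\lambda),\qquad
a_k(\lambda):=\lambda e^{(\theta+\lambda-1)k-\psi(k)}h_k(\theta+\lambda).
\]
So the zeros of the entire function $\Phi_\omega$ are the numbers $1/\nu_j$, with multiplicity.

\emph{Step 2: counting the eigenvalues.} Jensen's formula reads
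\[
\frac1{2\pi}\int_0^{2\pi}\log|\Phi_\omega(re^{i\phi})|d\phi=\sum_j\log^+(r|\nu_j|).
\]
Integration by parts shows that $\int_0^\infty\log^+(r\nu)\,4r(1+r^2)^{-2}dr=\log(1+\nu^2)$ for $\nu>0$. Thus (\ref{weyl}) becomes
\begin{equation}\label{jensen}
\int_0^\infty\Big(\frac1{2\pi}\int_0^{2\pi}\log|\Phi_\omega(re^{i\phi})|d\phi\Big)\frac{4r\,dr}{(1+r^2)^2}\leq\Delta_n+\log4 .
\end{equation}
Now take the $\omega_k$ independent and uniform on the unit circle. For complex $p,q$, the mean of $\log|p-\omega_kq|$ is $\log\max(|p|,|q|)$. Integrating first in $\omega_k$ shows that the mean of $\log|\Phi_\omega(\lambda)|$ is at least $\log|a_k(\lambda)|$. Integrating in all the variables successively shows that it is at least $0$.

We may exchange the integrals when averaging (\ref{jensen}), because the circular means are nonnegative and $\log|\Phi_\omega|$ is bounded above on each circle. This gives
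\begin{equation}\label{main}
\Delta_n+\log4\geq\frac2\pi\iint_{\R^2}\max_{k\leq n}\log^+|a_k(\lambda)|\,\frac{dx\,dy}{(1+|\lambda|^2)^2},\qquad\lambda=x-\theta+iy .
\end{equation}

\emph{Step 3: the choice of $k$.} Let $x\geq x_1:=\max(x_0,\psi'(b)+1,2|\theta|+2)$. Then $|\lambda|\geq|x+iy|/2\geq1$. Let $k=k(x)$ be the largest integer in $[b,n]$ with $\psi'(k)\leq x-1$. By convexity, $|h(s)|\leq e^{(x-1)s}$ on $[0,k]$, so Lemma B applies. If $k<n$, then $\psi'>x-1$ on $[k+1,n]$. In all cases,
\[
(x-1)k-\psi(k)=\int_0^k(x-1-\psi'(s))_+ds\geq\int_0^n(x-1-\psi'(s))_+ds-x .
\]
Therefore
\begin{equation}\label{ak}
\log|a_k(\lambda)|\geq\int_0^n(x-1-\psi'(s))_+ds-x-\log\frac1{|h_k(x+iy)|}.
\end{equation}

Restrict the integral in (\ref{main}) to $x\geq x_1$ and insert (\ref{ak}). We use
\[
\frac2\pi\int_\R\frac{dy}{(1+|\lambda|^2)^2}=\frac1{(1+(x-\theta)^2)^{3/2}}\leq\frac8{x^3},\qquad
\frac1{(1+|\lambda|^2)^2}\leq\frac{16}{x^2(x^2+y^2)} .
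\]
By these bounds and Lemma B, the last two terms of (\ref{ak}) cost at most $(8+96b)\int_{x_1}^\infty x^{-2}dx$, which does not depend on $n$. Hence
\[
\Delta_n\geq\int_0^nds\int_{x_1}^\infty\frac{(x-1-\psi'(s))_+}{(1+(x-\theta)^2)^{3/2}}\,dx-C .
\]
For all $s$ outside a fixed bounded interval we have $\psi'(s)+1\geq x_1$. For these $s$, with $a=\psi'(s)+1-\theta>0$, the inner integral equals
\[
\int_a^\infty\frac{u-a}{(1+u^2)^{3/2}}\,du=\sqrt{1+a^2}-a\geq\frac1{2a+1}\geq\frac1{2\psi'(s)+3+2|\theta|}.
\]
The remaining values of $s$ only change the constant $C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{martingale}]
Since $\psi'\geq1$, we have $E(G_t^2)=\int_0^te^{2\psi(s)}ds\leq e^{2\psi(t)}/2$. The space $\HH_t$ consists of absolutely continuous functions vanishing at $0$, and $f\mapsto e^{-\psi}f'$ is an isometry of $\HH_t$ onto $L^2([0,t])$. As $(V_\theta f)'=V_\theta f'$, it carries $V_\theta$ to the integral operator with kernel $e^{\theta(s-r)-\psi(s)+\psi(r)}1_{\{r<s\}}$. So $t$ is regular, and
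\[
E_\theta Q_t=\|V_\theta\|_{\HS}^2\leq\int_0^tq_\theta(r)dr,\qquad q_\theta(r):=\int_0^\infty e^{2\theta u-2\psi(r+u)+2\psi(r)}du .
\]
By convexity, $\psi(r+u)-\psi(r)\geq\max(\psi(u),u\psi'(r))$. The first lower bound gives $q_\theta(r)\leq q_\theta(0)<\infty$, and the second gives the stated inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{posterior}]
By (\ref{LR}), on $\{Q_n>0\}$ the conditional law of $\theta$ given the path on $[0,n]$ is $\mathcal N(\widehat\theta_n,1/Q_n)$ conditioned on $\mathcal I$. Let $p_n$ be the mass that the unconditioned normal law gives to $\mathcal I$, with $p_n=0$ on $\{Q_n=0\}$. The total variation distance between the two laws is $1-p_n$.

The proof of Theorem \ref{consistency} shows that $\widehat\theta_n\to\theta$ and $Q_n\to\infty$ almost surely under $\overline P$. Also $\theta$ is almost surely an interior point of $\mathcal I$. Hence $\varepsilon_n:=\overline E(1-p_n)\to0$.

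Under $\mathcal N(\widehat\theta_n,1/Q_n)$, the event $\{|\tau-\theta|\geq r\}$ has probability at least $\rho(r\sqrt{Q_n})$, with equality for $\tau=\widehat\theta_n$. Taking expectations gives both inequalities.
\end{proof}

\end{document}
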